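# When Can the Surprise Bound Replace Bellman Completeness? A Sharp Threshold at Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The surprise bound $L$ of a value function class compares the largest squared difference between two of its functions with their mean squared difference under any policy. Zhu, Wang and Lee (2023) showed that a finite surprise bound and Bellman completeness together give $\sqrt K$ regret over $K$ episodes, with polynomial dependence on the horizon $H$. We ask how small $L$ must be for realizability of $Q^*$ to suffice in place of completeness. We show that the threshold is $L=2$. For every fixed $L<2$, regret polynomial in $H$ is attainable with any number of actions. For every fixed $L>2$ and every fixed number $A\ge2$ of actions, the minimax regret is
$$\exp\Big((1+o(1))\sqrt{\tfrac12H\ln A\,\ln(L/2)}\Big)\sqrt K,$$
up to logarithmic factors in $K$ and the size of the class. The usual error propagation argument loses a factor $\sqrt L$ each time it applies the surprise bound. We show that the unavoidable loss is $\sqrt{L/2}$, by combining a Plotkin-type packing argument with adaptive elimination.

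## 1 Introduction

Guarantees for reinforcement learning (RL) with general value function approximation usually rest on two assumptions. One limits how far errors can extrapolate beyond the data. The other, Bellman completeness, keeps errors from compounding along the horizon. Completeness is much stronger than realizability, which only asks that the class contain the optimal $Q$-function.

Foster et al. (2018) introduced the *surprise bound* as an assumption of the first kind for realizable contextual bandits. Zhu, Wang and Lee (2023) carried it over to episodic RL. Their regret bound is $\sqrt K$ times a polynomial in the horizon, the surprise bound and the log-covering numbers. It requires the class to contain the Bellman backup of every function $V:\mathcal S\to[0,H]$.

Their surprise bound is a strong assumption in itself, since data from any policy then controls the error at every state-action pair. This raises the question of whether completeness is still needed. A direct argument is discouraging. Converting a mean squared error into a uniform error costs a factor $\sqrt L$, and repeating the conversion along the horizon suggests a blow-up for every $L>1$.

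In this paper, we determine where the blow-up begins and how large it is.

- **The threshold is $L=2$.** Under realizability alone, the optimal regret is polynomial in $H$ for each $L<2$ and superpolynomial for each $L>2$.
- **Above the threshold, we find the exact exponent.** For fixed $A$ and $L>2$, the logarithm of the coefficient of $\sqrt K$ is $\sqrt{\frac12H\ln A\ln(L/2)}+O(H^{1/3}\ln H)$. With an unrestricted number of actions, the coefficient is $(L/2)^{(1+o(1))H/2}$.
- **The lower bound holds in the original model.** Our hard instances are time-homogeneous, have known deterministic rewards, and use one function class for all steps. They satisfy every assumption of Zhu, Wang and Lee except completeness.

Our results concern statistical efficiency. The algorithm enumerates a cover of the class and is not computationally efficient.

### 1.1 Related work

**Realizability and error amplification.** Weisz, Amortila and Szepesvári (2021) proved an exponential lower bound for linearly realizable $Q^*$ with exponentially many actions. They also gave an upper bound of order $d^{H+1}\mathrm{poly}(H)$ for value iteration in dimension $d$ with a generative model. Wang, Foster and Kakade (2021) showed that amplification persists offline under well-conditioned features. Both lower bounds shrink the values geometrically along the horizon, and we borrow this device. Mhammedi, Foster and Rakhlin (2024) showed that realizability suffices under coverability, a different coverage condition, when the learner can reset to visited states.

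**Square-root exponents.** The closest results divide the horizon into blocks and explore exhaustively inside each block. Kane et al. (2023) obtain running time $\exp(O(\sqrt H\log d))$ for linear $Q^*$ with deterministic transitions, along with computational lower bounds. Li (2026) studies realizable policy classes with a reset distribution of pushforward concentrability $C$. That work gives a sample bound of order $(AC)^{2\sqrt H}$ by blockwise importance sampling. It also gives a $2^{\Omega(\sqrt H)}$ lower bound for $C\le8$, using combination locks with a repeated key and geometrically decreasing prizes.

The exponent $\sqrt H$, and these two techniques, are therefore known from other models. Those results do not give a threshold in the coverage parameter, the constant in the exponent, or $\sqrt K$ online regret.

**Elimination algorithms.** We eliminate candidates by their average Bellman residuals, following Jiang et al. (2017). We explore uniformly among plausible actions, following Foster et al. (2018). Our packing lemma uses the averaging argument of Rankin (1955) and Plotkin (1960), together with a standard neighborhood argument from Ramsey theory. The new step is to propagate this packing bound through the horizon in place of an error bound.

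## 2 Preliminaries

We consider an episodic MDP $(\mathcal S,\mathcal A,H,P,r,\mu)$ with $A=|\mathcal A|\ge2$ actions, transition kernel $P$, reward $r:\mathcal S\times\mathcal A\to[0,1]$ and initial distribution $\mu$. We take $\mathcal S$ countable to avoid measurability issues. The optimal value functions are $Q_h^*$ and $V_h^*$. If the agent plays policy $\pi^k$ in episode $k$, its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

The agent knows $K$ and a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$. Let $\mathcal C\subseteq\mathcal F$ be a finite $1/(2K)$-cover of $\mathcal F$ in the sup norm. For a failure probability $\delta\in(0,1/2]$, put
$$\iota=3H\ln|\mathcal C|+\ln(H^3K/\delta).$$

**Candidates and distances.** A *candidate* is a tuple $f=(f_1,\dots,f_H)\in\mathcal C^H$, with $f_{H+1}=0$. Its greedy policy $\pi^f$ breaks ties in a fixed way. Let $d_h(f,g)=\|f_h-g_h\|_\infty$, and let $\mathrm{diam}_h$ denote diameter in this pseudometric. Along a trajectory, the residual of a candidate $u$ at step $l$ is
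$$\xi_l(u)=u_l(s_l,a_l)-r_l-\max_a u_{l+1}(s_{l+1},a).$$
It satisfies $|\xi_l(u)|\le H+2$.

**Blocks.** For $L>2$, define
$$q=\frac L2,\qquad k_j=1+\Big\lfloor\frac{j\ln q}{\ln A}\Big\rfloor,\qquad \kappa_j=\sum_{i=1}^jk_i,\qquad m=\max\{j\ge0:\kappa_j\le H-1\}.$$
Then $m+1\le H$, and
$$A^{k_j-1}\le q^j<A^{k_j}\qquad(j\ge1).\tag{1}$$

## 3 Algorithm

### 3.1 Assumptions

**Assumption 1 (Realizability).** $Q_h^*\in\mathcal F$ for every $h\in[H]$.

**Assumption 2 (Surprise bound).** The agent knows a number $L\ge1$ such that, for all $f,f'\in\mathcal F$, all policies $\pi$ and all $h\in[H]$,
$$\|f-f'\|_\infty^2\le L\,\mathbb E^\pi\big[(f-f')^2(s_h,a_h)\big].$$

Assumption 2 says that the surprise bound of Zhu, Wang and Lee (2023, Definition 1) is at most $L$. Bounding one factor on the right by the sup norm gives
$$\|f-f'\|_\infty\le L\,\mathbb E^\pi\big|(f-f')(s_h,a_h)\big|.\tag{2}$$

### 3.2 Algorithm

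The algorithm maintains a set $G$ of candidates and halves an accuracy parameter $\varepsilon$ after each epoch. Each epoch has a base policy $\pi^\circ$.

**Probes.** A *probe* $p=(f,g,h,h')$ consists of two candidates present at the start of the epoch and steps $1\le h<h'\le H+1$. Its policy $\pi^p$ follows $\pi^\circ$ through step $h$ and $\pi^f$ afterwards. For a candidate $u$ and $h\le l<h'$, define
$$I_p=\mathbf 1\{(f_h-g_h)(s_h,a_h)>d_{h'}(f,g)\},\qquad \mathcal E_l^p(u)=\mathbb E^{\pi^p}[I_p\,\xi_l(u)].$$

**Estimates.** A *batch* consists of $\lceil8\iota\rceil$ groups of $4(H+2)^2/\varepsilon^2$ episodes. The estimate $\widehat{\mathcal E}_l^p(u)$ is the median of the group averages of an unbiased statistic. For a batch run with $\pi^p$, the statistic is $I_p\xi_l(u)$. For a batch run with $\pi^\circ$, it is
$$I_p\,\xi_l(u)\prod_{i=h+1}^l\frac{\mathbf 1\{a_i=\pi_i^f(s_i)\}}{\pi_i^\circ(a_i\mid s_i)}.$$

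> **Algorithm 1: Two-stage elimination**
>
> **Input:** thresholds $D_1,\dots,D_H$, specified in Appendix B.
>
> Set $G=\mathcal C^H$. For $\varepsilon=1,\frac12,\frac14,\dots$, do the following, stopping as soon as $K$ episodes have been played.
>
> 1. Let $\pi_h^\circ(\cdot\mid s)$ be uniform on $\{\pi_h^f(s):f\in G\}$.
> 2. **Off-policy test.** Run one batch with $\pi^\circ$. Delete every $u$ such that $|\widehat{\mathcal E}_l^p(u)|>2\varepsilon A^{(l-h)/2}$ for some probe $p=(f,g,h,h')$ and some $h\le l<h'$.
> 3. **On-policy tests.** While $\mathrm{diam}_h(G)>D_h\varepsilon$ for some $h$:
>    - Take the largest such $h$, and $f,g\in G$ with $d_h(f,g)>D_h\varepsilon$.
>    - For each $p\in\{(f,g,h,H+1),(g,f,h,H+1)\}$, run one batch with $\pi^p$. Delete every $u$ such that $|\widehat{\mathcal E}_l^p(u)|>2\varepsilon$ for some $l\ge h$.
>
> If $G$ becomes empty, play arbitrarily.

## 4 Theoretical results

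Let $\mathfrak R(H,A,L)$ be the infimum of the numbers $R\ge1$ with the following property. For every finite class $\mathcal F$ and every $K$, some algorithm has expected regret at most $R\sqrt{K\ln(2K|\mathcal F|)}$ on all MDPs with horizon $H$ and $A$ actions that satisfy Assumptions 1 and 2.

**Theorem 1 (Main theorem).** *Fix $A\ge2$ and $L\ge1$. As $H\to\infty$,*
$$\ln\mathfrak R(H,A,L)=\begin{cases}O(\ln H),&L<2,\\[2pt] O(H^{2/5}\ln H),&L=2,\\[2pt] \sqrt{\tfrac12H\ln A\,\ln(L/2)}+O(H^{1/3}\ln H),&L>2.\end{cases}$$

Appendix D derives this from the following upper bound and the lower bound in Section 5.

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) If $L<2$ and $\eta=\ln(2/L)$, then*
$$\mathrm{Reg}(K)\le(2H)^{C\eta^{-2}\ln(2/\eta)}\sqrt{\iota K}.$$

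*(b) If $L>2$, then*
$$\mathrm{Reg}(K)\le(L/2)^{m/2}\,(LH)^{C(m+1)^{2/3}}\sqrt{\iota K}.$$

*Proof sketch.* The full proof is in Appendices A and B. It has three steps.

- **Step 1: Comparing survivors.** After the off-policy test, two survivors that are within $\rho$ at the end of a block are within about $\rho$ at its start, on typical state-action pairs. The surprise bound turns this into a uniform distance of about $\sqrt L\,\rho$.
- **Step 2: Saving a factor of two.** Functions that differ pairwise by at most $\rho$ lie in a band of width $\rho$. Their variance is then at most $\rho^2/4$, so their average squared $L_2$ distance is at most $\rho^2/2$. A sizable subfamily therefore spreads by only about $\sqrt{L/2}$ per block. Iterating covers the survivors by a short list of small balls.
- **Step 3: Resolving the list.** Each round of on-policy tests deletes a whole cell of this cover. The diameter is thus soon reduced to $O(LH)$ times the radius of the balls. We restart the covering argument from this diameter bound only once in many blocks, so the extra factor contributes a lower-order term. ∎

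**Many actions.** Theorem 2(a) does not depend on $A$. For fixed $L>2$, we always have $m\le H-1$, with equality when $A=\lceil q^H\rceil$. Theorems 2 and 3 thus give
$$\sup_A\ln\mathfrak R(H,A,L)=\tfrac H2\ln(L/2)+O(H^{2/3}\ln H).$$

**Linear settings.** Suppose that $\mathcal F$ is linear in features of norm at most one, and that their second moment matrix is at least $I/L$ at every step under every policy. Assumption 2 then follows from Cauchy–Schwarz. Theorem 2 gives $\sqrt K$ regret whenever $Q^*$ is realizable, without linearity of the transitions.

**Classes below the threshold.** A class with $L<2$ has doubling dimension bounded in terms of $L$ (Remark 1 in Appendix A). The polynomial regime is therefore geometrically restrictive. Superpolynomial regret appears as soon as $L$ passes the smallest value that permits classes of unbounded dimension.

## 5 Lower bound

**Theorem 3 (Lower bound).** *Let $L>2$, and suppose that $K\ge q^m\ge36$. There are a class $\mathcal F$ with $|\mathcal F|\le HAq^m$ and a family of time-homogeneous MDPs satisfying Assumptions 1 and 2 such that every algorithm has*
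$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{(L/2)^{m/2}\sqrt K}{3072\,H^2}$$
*on some member of the family. The members share $\mathcal S$, $r$ and $\mu$, and $\ln|\mathcal S|=O(H^2+H\ln A)$.*

Each episode contains $m$ combination locks whose keys come from one secret $\theta$. The total prize still available falls by a factor $\sqrt q$ after each lock. A random context switches all the prizes on or off, according to a Hadamard encoding of $\theta$.

Two secrets disagree on half of the contexts. On those contexts, their $Q$-functions differ by at least the total prize of the later locks, whatever the agent has done so far. This gives surprise bound $2q=L$. The difference is nevertheless hard to observe, because collecting the later prizes requires the secret. Appendix C gives the proof.

## 6 Conclusion

A surprise bound below two makes Bellman completeness statistically unnecessary. Every fixed bound above two allows superpolynomial regret, and we have determined the leading term of its exponent.

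At $L=2$ we prove only that the coefficient of $\sqrt K$ is $\exp(O(H^{2/5}\ln H))$, and we do not know whether it is polynomial. It is also open whether the degree in Theorem 2(a) can be made independent of $L$, and whether our rates can be attained with a regression oracle.

## Appendix A. Analysis of the tests

### A.1 Comparing survivors

Fix a candidate $f^*$ with $\|f_h^*-Q_h^*\|_\infty\le1/(2K)$ for all $h$.

**Lemma 1 (Accuracy of the tests).** *With probability at least $1-\delta$, the following hold throughout the run.*

1. *The candidate $f^*$ is never deleted.*
2. *Every survivor $u$ of an off-policy test has $|\mathcal E_l^p(u)|\le3\varepsilon A^{(l-h)/2}$ for all probes $p=(f,g,h,h')$ of that epoch and all $h\le l<h'$.*
3. *Every survivor $u$ of an on-policy test of $p$ has $|\mathcal E_l^p(u)|\le3\varepsilon$ for all $l\ge h$.*

*Proof.* Condition on the history before a batch. The importance weight is at most $A^{l-h}$ and has mean one, so the off-policy statistic has variance at most $(H+2)^2A^{l-h}$. By Chebyshev's inequality, a group average has error above $\varepsilon A^{(l-h)/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-\iota}$. The same argument applies on-policy with error $\varepsilon$.

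There are at most $K$ batches, each with at most $|\mathcal C|^{3H}H^3$ estimates. Hence all estimates have the stated accuracy with probability at least $1-\delta$. This proves claims 2 and 3.

The Bellman equation shows that the conditional mean of $\xi_l(f^*)$, given the trajectory through $(s_l,a_l)$, is at most $1/K$ in absolute value. Thus $|\mathcal E_l^p(f^*)|\le1/K$. A completed batch has $\varepsilon^{-2}\le K$, so $1/K\le\varepsilon$. Claim 1 follows. ∎

We work on this event throughout Appendices A and B. Fix an epoch. Write $\mathbb E_h$ for expectation over $(s_h,a_h)$ under $\pi^\circ$, and $\|\cdot\|_h$ for the corresponding $L_2$ norm.

**Lemma 2 (Comparison).** *Every probe $p=(f,g,h,h')$ satisfies*
$$\mathbb E_h\big(f_h-g_h-d_{h'}(f,g)\big)_+\le\sum_{l=h}^{h'-1}\big(\mathcal E_l^p(f)-\mathcal E_l^p(g)\big).\tag{3}$$
*If $f$ and $g$ survive the off-policy test, then*
$$\mathbb E_h\big(|f_h-g_h|-d_{h'}(f,g)\big)_+\le12H\varepsilon A^{(h'-h-1)/2}.\tag{4}$$

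*Proof.* Run $\pi^p$, and put $\Delta_l=(f_l-g_l)(s_l,a_l)$ and $\Delta_{H+1}=0$. After step $h$, the actions are greedy for $f$. Hence, for $l\ge h$,
$$\max_af_{l+1}(s_{l+1},a)-\max_ag_{l+1}(s_{l+1},a)\le\Delta_{l+1},$$
and so $\xi_l(f)-\xi_l(g)\ge\Delta_l-\Delta_{l+1}$. The sum over $h\le l<h'$ is at least $\Delta_h-d_{h'}(f,g)$. Multiplying by $I_p$ and taking expectations gives (3). Adding (3) for the two orders of $f,g$ and applying Lemma 1 gives (4). ∎

### A.2 Propagating clusters

Fix an integer $t\ge1$ and set
$$\gamma=\frac1{4t^4},\qquad\lambda=\sqrt{\frac L2}\Big(1+\frac1t\Big)^{5/2},\qquad B=\frac{36LH}\gamma.$$
A nonempty set $S$ of candidates is an *$(h,\rho)$-cluster* if, for each $f\in S$, at most $\gamma|S|$ elements $g\in S$ have $d_h(f,g)>\rho$.

**Lemma 3 (Amplification across one block).** *Let $h<h'$ and $\rho\ge B\varepsilon A^{(h'-h-1)/2}$. Let $S$ be an $(h',\rho)$-cluster of survivors of the off-policy test. Then $S$ contains an $(h,\lambda\rho)$-cluster of size at least $\gamma^t|S|$.*

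*Proof.* We first bound how much the differences at step $h$ exceed $\rho$. Since $2\gamma<1$, any two elements of $S$ are within $d_{h'}$-distance $\rho$ of a common element. Thus $\mathrm{diam}_{h'}(S)\le2\rho$.

For $f,g\in S$, let $Y=(|f_h-g_h|-d_{h'}(f,g))_+$. By (4), $\mathbb E_hY\le\gamma\rho/(3L)$. By (2),
$$Y\le d_h(f,g)\le L(2\rho+\mathbb E_hY)\le3L\rho.$$
Therefore $\mathbb E_hY^2\le\gamma\rho^2$. We also have
$$(|f_h-g_h|-\rho)_+\le Y+\rho\,\mathbf 1\{d_{h'}(f,g)>\rho\}.$$
For independent uniform $f,g\in S$, it follows that
$$\mathbb E_{f,g}\mathbb E_h(|f_h-g_h|-\rho)_+^2\le4\gamma\rho^2=\rho^2/t^4.\tag{5}$$

Next we bound the variance. Let $\bar f$ be the average of $f_h$ over $f\in S$, and let $v=\mathbb E_f\|f_h-\bar f\|_h^2$. Draw $t+1$ independent uniform elements of $S$. Evaluate their step-$h$ functions at one independent draw of $(s_h,a_h)$, and let $R$ be the largest value minus the smallest.

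There are at most $t^2$ pairs, so (5) gives $\mathbb E(R-\rho)_+^2\le\rho^2/t^2$. By the triangle inequality in $L_2$, $\mathbb ER^2\le(1+1/t)^2\rho^2$. The empirical variance of the $t+1$ values is at most $R^2/4$, and its expectation is $tv/(t+1)$. Hence
$$v\le(1+1/t)^3\rho^2/4.$$
By Markov's inequality, the set
$$S_0=\{f\in S:\|f_h-\bar f\|_h^2\le(1+1/t)^4\rho^2/4\}$$
has size at least $|S|/(t+1)\ge\gamma|S|$.

Any $t+1$ vectors in a Hilbert space satisfy
$$\sum_{i<j}\|x_i-x_j\|^2\le(t+1)\sum_i\|x_i\|^2.$$
Among any $t+1$ elements of $S_0$, some pair therefore has $\|f_h-g_h\|_h^2\le(1+1/t)^5\rho^2/2$. Assumption 2 gives $d_h(f,g)\le\lambda\rho$ for this pair. So the graph on $S_0$ that joins pairs with $d_h>\lambda\rho$ has no clique of size $t+1$.

Finally, we extract the cluster. If $S_i$ is not an $(h,\lambda\rho)$-cluster, choose a vertex of $S_i$ with more than $\gamma|S_i|$ neighbors in $S_i$, and let $S_{i+1}$ be the set of those neighbors. If this could be done $t$ times, the chosen vertices and any element of $S_t$ would form a clique of size $t+1$. Hence some $S_i$ with $i\le t-1$ is a cluster, and $|S_i|\ge\gamma^t|S|$. ∎

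**Remark 1.** The proof also applies to arbitrary candidates with $h'=h$ and any $\rho>0$, since then $Y=0$. If $L<2$, choose $t$ so that $\lambda<1$, and $n$ so that $\lambda^n\le1/4$. Consider a finite set of diameter at most $\rho$ whose pairwise distances exceed $\rho/4$. After $n$ applications, the resulting cluster must be a singleton, so the set has at most $\gamma^{-tn}$ elements. This applies to every finite subset of $\mathcal F$ and bounds its doubling dimension.

## Appendix B. Analysis of the main algorithm

Fix another integer $w\ge1$ and put $M=\gamma^{-tw}$. Given $\rho_1\ge\dots\ge\rho_H\ge1$, define the thresholds
$$D_h=28LH\rho_h\quad(h\le H),\qquad D_{H+1}=0.$$
Call this schedule *admissible* if every $h\in[H]$ has a chain $h=h_0<\dots<h_n\le H+1$, with $1\le n\le w$, such that
$$\rho_h\ge\lambda^nD_{h_n},\qquad\rho_h\ge\lambda^iBA^{(h_i-h_{i-1}-1)/2}\quad(1\le i\le n).\tag{6}$$
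The next three lemmas assume an admissible schedule.

**Lemma 4 (A short list).** *Suppose that, at some time after the off-policy test, $\mathrm{diam}_l(G)\le D_l\varepsilon$ for all $l>h$. Then $G$ is covered by at most $M$ balls of $d_h$-radius $\rho_h\varepsilon$.*

*Proof.* Take a maximal set $S\subseteq G$ whose pairwise $d_h$-distances exceed $\rho_h\varepsilon$. The balls centered at $S$ cover $G$.

By the first inequality in (6), $S$ is an $(h_n,\lambda^{-n}\rho_h\varepsilon)$-cluster. The other inequalities let us apply Lemma 3 from $h_i$ to $h_{i-1}$ with radius $\lambda^{-i}\rho_h\varepsilon$, for $i=n,\dots,1$. We obtain an $(h,\rho_h\varepsilon)$-cluster $S'\subseteq S$ with $|S'|\ge|S|/M$. Separation gives $|S'|-1\le\gamma|S'|$, so $|S'|=1$ and $|S|\le M$. ∎

**Lemma 5 (Number of on-policy tests).** *The while loop has at most $H^2M^2$ iterations in each epoch.*

*Proof.* Since $G$ only shrinks, the selected step $h$ never increases within an epoch. Consider the first iteration that selects a given $h$. For every $l\ge h$, Lemma 4 covers $G$ by at most $M$ balls of $d_l$-radius $\rho_l\varepsilon\le\rho_h\varepsilon$. At step $H+1$, one ball suffices.

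Fix these covers. A *cell* is the intersection of a ball at some step $l\in\{h,\dots,H\}$ with a ball at step $l+1$. There are at most $HM^2$ cells.

Consider any completed iteration that selects $h$, with pair $f,g$. By (2),
$$\mathbb E_h|f_h-g_h|>28H\rho_h\varepsilon.$$
For one of its two probes $p$, the left side of (3) therefore exceeds $14H\rho_h\varepsilon$. Hence $|\mathcal E_l^p(u)|>7\rho_h\varepsilon$ for some $l\ge h$ and some $u\in\{f,g\}$.

Choose a cell for steps $l,l+1$ that contains $u$. Every $u'$ in this cell satisfies
$$|\xi_l(u)-\xi_l(u')|\le d_l(u,u')+d_{l+1}(u,u')\le4\rho_h\varepsilon.$$
Thus $|\mathcal E_l^p(u')|>3\varepsilon$, and $u'$ is deleted by Lemma 1. Each iteration empties a cell that previously met $G$, so at most $HM^2$ iterations select $h$. ∎

**Lemma 6 (Regret of a schedule).** $\mathrm{Reg}(K)=O(LH^4M\rho_1\sqrt{\iota K})$.

*Proof.* At the start of epoch $\varepsilon$, all diameters are at most $2D_1\varepsilon$. For the first epoch this follows from $H+1\le2D_1$. For later epochs it follows from the termination of the preceding loop.

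Every action in the epoch is greedy for a candidate present at its start. Since $f^*$ is also present, that candidate is uniformly within $2D_1\varepsilon+1/(2K)$ of $Q^*$. Hence
$$V_h^*(s_h)-Q_h^*(s_h,a_h)\le4D_1\varepsilon+1/K.$$
The regret of an episode is the expected sum of these gaps, so it is at most $4HD_1\varepsilon+H/K$.

By Lemma 5, an epoch has at most $3H^2M^2$ batches. It therefore has at most $\min\{K,X/\varepsilon^2\}$ episodes, where $X=12H^2M^2(H+2)^2\lceil8\iota\rceil$. Summing two geometric series gives
$$\mathrm{Reg}(K)\le H+4HD_1\sum_\varepsilon\min\{K\varepsilon,X/\varepsilon\}\le H+16HD_1\sqrt{KX}.\qquad∎$$

*Proof of Theorem 2(a).* Choose
$$t=\lceil10/\eta\rceil,\qquad w=\lceil4\ln(28LH)/\eta\rceil,\qquad\rho_h=B.$$
Then $\lambda\le e^{-\eta/4}<1$ and $28LH\lambda^w\le1$. Use the chain $h_i=h+i$ with $n=\min\{w,H+1-h\}$. The second inequality in (6) holds because $\lambda<1$. The first holds because either $n=w$ or $D_{h_n}=0$. Since
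$$\ln M=tw\ln(4t^4)=O\big(\eta^{-2}\ln(2/\eta)\ln(2H)\big),$$
Lemma 6 proves the claim. ∎

*Proof of Theorem 2(b).* Choose $t=w=\lceil(m+1)^{1/3}\rceil$. Since $\kappa_{m+1}\ge H$, each step $h$ has a block index $j\in[m+1]$ with $\kappa_{j-1}<H+1-h\le\kappa_j$. Set
$$\rho_h=B\lambda^{j+1}(28LH)^{j/w}.$$
This sequence is nonincreasing in $h$, because $\lambda\ge\sqrt q>1$.

Use the chain with $n=\min\{w,j\}$ and $h_i=H+1-\kappa_{j-i}$ for $1\le i\le n$. Then $h_i-h_{i-1}\le k_{j-i+1}$, so (1) gives
$$\lambda^iBA^{(h_i-h_{i-1}-1)/2}\le\lambda^iBq^{(j-i+1)/2}\le B\lambda^{j+1}\le\rho_h.$$
If $n=j$, then $D_{h_n}=0$. Otherwise $h_n$ has block index $j-w$, and $\lambda^wD_{h_n}=\rho_h$. The schedule is therefore admissible.

Finally,
$$M\rho_1\le(4t^4)^{t^2}\,B\,q^{(m+2)/2}\,e^{5(m+2)/(2t)}\,(28LH)^{(m+1)/t}\le q^{m/2}(LH)^{O((m+1)^{2/3})},$$
where we used $m+1\le H$. Lemma 6 completes the proof. ∎

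## Appendix C. Proof of Theorem 3

**Secrets and prizes.** Let $\Theta=\mathcal A^{k_m}$. Assign distinct nonzero vectors $z_\theta\in\mathbb F_2^n$ to its elements, where $n=\lceil\log_2(|\Theta|+1)\rceil$. Put $g_\theta(x)=\langle z_\theta,x\rangle\in\{0,1\}$. For uniform $x$ and $\theta\ne\theta'$,
$$\Pr(g_\theta(x)=1)=\Pr(g_\theta(x)\ne g_{\theta'}(x))=\tfrac12.$$
Define
$$\beta=\frac1{64H},\qquad W_j=\frac{q^{j/2}}{6H\sqrt K},\qquad v_0=W_0,\qquad v_j=W_j-W_{j-1}\quad(1\le j\le m).$$
Since $K\ge q^m$, all the $v_j$ are at most $1/2$. Use the conventions $k_0=\kappa_0=\kappa_{-1}=0$.

**The MDP for $\theta$.** A state stores a context $x\in\mathbb F_2^n$, the last $H$ actions, and the last $H$ coin vectors, each in $\{-1,0,1\}^{m+1}$. Initially $x$ is uniform, the stored actions are fixed, and the stored coins are zero. The context never changes. Thus $\ln|\mathcal S|=O(H^2+H\ln A)$.

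After action $a_\tau$, let $O_\tau^j(\theta)$ indicate that the last $k_j$ actions are $\theta_1,\dots,\theta_{k_j}$. In particular, $O_\tau^0=1$. The transition draws independent coins $c_\tau^0,\dots,c_\tau^m\in\{-1,1\}$ with conditional means
$$v_j\,g_\theta(x)\,O_\tau^j(\theta),\qquad 0\le j\le m,$$
and shifts the action and the coins into the state. The reward is
$$r_\tau=\tfrac12+\beta(Y_\tau-Y_{\tau-1}),\qquad Y_\tau=\sum_{j=0}^mc^j_{\tau-1-\kappa_{j-1}}.$$
Since $\kappa_{m-1}\le H-2$, all these coins are stored in $s_\tau$. The reward is therefore a fixed function of the state, independent of $\theta$, and lies within $1/32$ of $1/2$. The transition rule is also independent of time.

**Optimal values.** Start from any state at step $h$, and label its stored entries by the times $h-H,\dots,h-1$. The return telescopes to
$$\tfrac12(H-h+1)+\beta(Y_H-Y_{h-1}).\tag{7}$$
The term $Y_{h-1}$ is determined by the starting state. The term $Y_H$ uses coin $j$ at time $e_j=H-1-\kappa_{j-1}$. For $j\ge1$, the mean of this coin depends on the actions in the window
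$$J_j=\{H-\kappa_j,\dots,e_j\}.$$
These windows are disjoint and partition $\{H-\kappa_m,\dots,H-1\}$. It is therefore optimal to enter the correct key in every window.

For $h\in J_j$, coins $0,\dots,j$ of $Y_H$ remain to be drawn, and the others are stored. Consequently,
$$Q_{\theta,h}^*(s,a)=U_h(s)+\beta g_\theta(x)\big(W_{j-1}+v_j\chi_{\theta,h}(s,a)\big).\tag{8}$$
Here $U_h$ does not depend on $\theta$, and $\chi_{\theta,h}$ indicates that the actions in $J_j$ through step $h$ form a prefix of $\theta$. For $h<H-\kappa_m$, equation (8) holds with $j=m$ and $\chi=1$. At step $H$, the optimal $Q$-function does not depend on $\theta$.

Let $\mathcal F=\{Q_{\theta,h}^*:\theta\in\Theta,\ h\in[H]\}$. Assumption 1 holds, and (1) gives $|\mathcal F|\le HAq^m$.

**The surprise bound.** First take two functions with the same index $h<H$ and different secrets. By (8), their difference is at most $\beta W_j$ in absolute value everywhere. It is at least $\beta W_{j-1}$ in absolute value whenever $g_\theta(x)\ne g_{\theta'}(x)$. This event has probability $1/2$ at every step, under every policy. The ratio in Assumption 2 is thus at most
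$$2W_j^2/W_{j-1}^2=L.$$

Now take functions with indices $h\ne h'$. By (7), the absolute value of their difference is everywhere within $1/16$ of $|h-h'|/2$. The ratio is at most $(9/7)^2<2$. Assumption 2 follows.

**Information.** Fix an algorithm. Let $\mathbb P_\theta$ be the law of its interaction with the MDP for $\theta$, and let $\mathbb P_0$ be the law when all coins are fair. Write $\operatorname{avg}$ for the uniform average over $\theta$.

The KL divergence from a fair sign to a sign of mean $v\in[0,1/2]$ is $-\frac12\ln(1-v^2)\le v^2$. For every fixed history, (1) gives
$$\operatorname{avg}O_\tau^j(\theta)=A^{-k_j}\le q^{-j}.$$
By the chain rule,
$$\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le KH\sum_{j=0}^mv_j^2q^{-j}\le KH(m+1)W_0^2\le\frac1{36}.$$
Pinsker's and Jensen's inequalities give $\operatorname{avg}\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le1/8$.

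**Regret.** Let $Z_\theta$ be the sum of $\sum_{j=1}^mv_jO_{e_j}^j(\theta)$ over all episodes. Then $0\le Z_\theta\le KW_m$, and
$$\operatorname{avg}\mathbb E_0Z_\theta\le KW_0(1-q^{-1/2})\sum_{j\ge1}q^{-j/2}\le KW_0.$$
Hence $\operatorname{avg}\mathbb E_\theta Z_\theta\le KW_0+KW_m/8$.

The optimal expected return over $K$ episodes is $KH/2+\beta KW_m/2$. The algorithm's expected return is at most $KH/2+\beta(KW_0/2+\mathbb E_\theta Z_\theta)$. Since $q^m\ge36$, we have $W_m\ge6W_0$, and therefore
$$\operatorname{avg}\mathbb E_\theta\mathrm{Reg}(K)\ge\beta K\Big(\frac{3W_m}8-\frac{3W_0}2\Big)\ge\frac{\beta KW_m}8=\frac{q^{m/2}\sqrt K}{3072\,H^2}.\qquad∎$$

## Appendix D. Proof of Theorem 1

For a finite class, take $\mathcal C=\mathcal F$ and $\delta=1/(2K)$. Then $\iota=O(H\ln(2K|\mathcal F|))$, and the failure event contributes at most $H$ to the expected regret. Theorem 2(a) gives the case $L<2$.

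Fix $L>2$. The definition of $k_j$ gives
$$\kappa_j=\frac{j^2\ln q}{2\ln A}+O(j),\qquad m=\sqrt{\frac{2H\ln A}{\ln q}}+O(1).$$
Thus $\frac m2\ln q=\sqrt{\frac12H\ln A\ln q}+O(1)$. Theorem 2(b) yields
$$\ln\mathfrak R\le\tfrac m2\ln q+O(H^{1/3}\ln H).$$
For large $H$, apply Theorem 3 with $K=\lceil q^m\rceil$. Here $\ln(2K|\mathcal F|)=O(\sqrt H)$, so
$$\ln\mathfrak R\ge\tfrac m2\ln q-O(\ln H).$$

Finally, if $L=2$, Assumption 2 also holds with $L'=2\exp(H^{-1/5})$. For this value, $\kappa_m\le H$ implies $m\le\sqrt{2\ln A}\,H^{3/5}$. Both $m\ln(L'/2)$ and $(m+1)^{2/3}$ are then $O(H^{2/5})$. The constant in Theorem 2(b) is absolute, so applying it with $L'$ gives $\ln\mathfrak R=O(H^{2/5}\ln H)$. ∎
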